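# The Complexity of the Evans–Gould Stability Condition for Polynomial Programs

Claude

*Autonomous unpublished manuscript*

This paper gives lower bounds for deciding the closure property on which the Evans–Gould stability theory rests. For one quartic inequality with compact level sets and a strictly feasible point, the problem is complete for $\forall\exists\mathbb R$, the second level of the real polynomial hierarchy. It remains so just outside the convex, monotonic, and homogeneous classes that are known to be stable. The construction also shows that it is $\exists\forall\mathbb R$-complete to decide whether a quartic has a local minimizer, and whether a compact quartic level set has an isolated point. Finally, for any fixed number $m\ge 8$ of quadratic inequalities, the closure property is $\forall\mathbb R$-complete, although feasibility is then decidable in polynomial time.

---

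CONSIDER a mathematical program with constraints $g(x)\le\bar b$, where $g:E^n\to E^m$ is a polynomial map and all data are rational. The dimension $n$ is part of the input. In the notation of GREENBERG AND PIERSKALLA,[10] put
$$S_b=\{x:g(x)\le b\},\qquad I_b=\{x:g(x)<b\},\qquad B=\{b:S_b\ne\emptyset\}.$$
Call the system *admissible* if $I_{\bar b}\neq\emptyset$ and $S_b$ is compact for some $b>\bar b$. EVANS AND GOULD[8] proved that, for an admissible system, the map $S:b\mapsto S_b$ is upper semicontinuous at $\bar b$. They also proved that it is lower semicontinuous (*lsc*) there if and only if
$$\operatorname{cl}I_{\bar b}=S_{\bar b}.$$
This is the *closure property*, and an admissible system that has it is called *stable*.

Strictly feasible convex systems have the closure property. Greenberg and Pierskalla established it for certain monotonic and homogeneous systems, and reduced the periodic case to a single period. We ask how far such a list of sufficient conditions can be carried toward a characterization.

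The answer is stated in terms of the following classes. A decision problem belongs to $\forall\exists\mathbb R$ if it reduces in polynomial time to deciding a sentence $\forall x\,\exists y:\psi(x,y)$. Here $x,y$ are real vectors and $\psi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. The classes $\exists\mathbb R$, $\forall\mathbb R$, and $\exists\forall\mathbb R$ are defined likewise. One has $\mathrm{coNP}\subset\forall\mathbb R$ and $\Pi_2^p\subset\forall\exists\mathbb R\subset\mathrm{PSPACE}$. The closure property belongs to $\forall\exists\mathbb R$, since it says that for every $x\in S_{\bar b}$ and $\epsilon>0$ some point of $I_{\bar b}$ is within $\epsilon$ of $x$.

Three lines of earlier work are closest to ours.

(1) JUNGEBLUT, KLEIST, AND MILTZOW[12] and SCHAEFER AND ŠTEFANKOVIČ[16] showed that testing $S\subset\operatorname{cl}T$ is $\forall\exists\mathbb R$-complete when the semialgebraic sets $S$ and $T$ may be chosen independently. In the closure property, the same inequalities define both sets.

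(2) MURTY AND KABADI[15] proved that testing a given point for local minimality is coNP-hard. AHMADI AND ZHANG[1] proved that deciding whether a quartic has a local minimizer is strongly NP-hard. BÜRGISSER AND CUCKER[4] placed the existence of an isolated point of a semialgebraic set between the first and second levels of the real hierarchy.

(3) BARVINOK[2] and GRIGORIEV AND PASECHNIK[11] gave polynomial algorithms for the feasibility of a fixed number of quadratic constraints.

We determine the exact complexity of stability for one quartic constraint, for systems bordering the known stable classes, and for a fixed number $m\ge8$ of quadratic constraints. The first result also classifies the two existence problems in (2). Norms are Euclidean, including those of matrices, unless otherwise marked. All proofs are in the appendix.

## A SINGLE CONSTRAINT

When $m=1$, the closure property fails exactly when $g$ has a local minimizer with value $\bar b$. An admissible quadratic constraint is convex, hence stable, and a cubic constraint is never admissible. Four is therefore the first degree at which a difficulty can arise.

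**THEOREM 1.** *Given a $\forall\exists$ sentence $\Phi$ over the reals, one can construct in polynomial time rational polynomials $q_1,\dots,q_k$ of degree at most two, together with a rational common zero, such that $g=\sum_jq_j^2$ has a positive definite quartic part and the following hold.*

(a) *If $\Phi$ is true, every local minimizer of $g$ is a zero of $g$. Thus $S$ is continuous at every $b\in B=[0,\infty)$.*

(b) *If $\Phi$ is false, $g$ has a strict local minimizer with value $1/2$. Thus $S_{1/2}$ has an isolated point, and $S$ is not lsc at $1/2$.*

So it is hard even to distinguish continuity at every right-hand side from the presence of an isolated feasible point. Since $g$ is the least-squares function of a consistent quadratic system, the theorem also applies to the question of whether such a function has nonglobal local minima.

**COROLLARY 1.1.** *For a quartic $g$ with compact sublevel sets and a rational $\bar b>\min g$, each of the following properties is $\forall\exists\mathbb R$-complete.*

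(i) *The constraint $g(x)\le\bar b$ is stable.*

(ii) *The map $S$ is lsc at every $b\in B$; equivalently,[17] every local minimizer of $g$ is global.*

(iii) *The equality map $T_e=\{x:g(x)=e\}$ is lsc at $e=\bar b$.*

(iv) *The set $T_{\bar b}$ has no isolated point.*

**COROLLARY 1.2.** *Deciding whether an arbitrary quartic has a local minimizer is $\exists\forall\mathbb R$-complete. The same is true for strict local minimizers.*

Suppose a constraint qualification requires some polynomial-time test, in real arithmetic, to succeed at every feasible point. Then it defines a problem in $\forall\mathbb R$. By Corollary 1.1, no such qualification is necessary and sufficient for the stability of one quartic constraint unless $\forall\exists\mathbb R=\forall\mathbb R$.

*Example.* For a polynomial $p$, consider $y^2p(a)-y^4\le0$. Every point $(a,0)$ is feasible, and it is a limit of strictly feasible points exactly when $p(a)\le0$. The closure property thus expresses a universal statement about $a$. In this example, however, the feasible set is unbounded and the offending values of $a$ form an open set.

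To obtain an isolated offending point we use the following lemma. For a bilinear map $A(a,Z)$, where $Z$ is a square matrix, call $a$ *covered* if $A(a,Z)=0$ for some $Z$ of rank one.

**LEMMA 1.** *Given a $\forall\exists$ sentence $\Phi$, one can construct in polynomial time a vector $H(a)$ of rational quadratic forms and a rational bilinear map $A(a,Z)$ such that:*

(a) *if $\Phi$ is true, every $a$ is covered;*

(b) *if $\Phi$ is false, some isolated point of $\{a:|a|=1,\ H(a)=0\}$ is not covered.*

## LIMITS OF THE STABLE CLASSES

Theorem 6 of reference 10 gives the closure property for a strictly feasible system whose functions are all increasing or all decreasing, strictly and in the coordinatewise order. Theorem 7 there gives it for positively homogeneous functions whose degrees have a common sign, provided $\bar b>0$. Theorem 8 there reduces a periodic system to one period. The next result shows that the full difficulty returns with one exceptional constraint, and that it is present within one period.

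**THEOREM 2.** *The closure property is $\forall\exists\mathbb R$-complete for admissible systems of each of the following kinds:*

(a) *convex quadratic constraints together with one concave quadratic constraint;*

(b) *one convex quadratic constraint and one cubic constraint;*

(c) *one increasing constraint of degree five and one decreasing linear constraint;*

(d) *two homogeneous constraints, of degrees four and two, with $\bar b=(0,1)$.*

*It is also $\forall\exists\mathbb R$-complete for one trigonometric polynomial constraint of degree four.*

In part (d), replacing the zero in $\bar b$ by any positive number makes every such system stable.

## A FIXED NUMBER OF QUADRATIC CONSTRAINTS

The number of constraints in Theorem 2(a) is unbounded. When the number of quadratic constraints is fixed, both feasibility and strict feasibility can be decided in polynomial time.[11] Stability nevertheless drops by only one level of the hierarchy.

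**THEOREM 3.** *For each fixed $m$, the closure property of $m$ quadratic inequalities belongs to $\forall\mathbb R$. For each fixed $m\ge8$ it is $\forall\mathbb R$-complete, and hence coNP-hard, even for admissible systems.*

In the reduction, three inequalities select one of arbitrarily many blocks of variables, four evaluate a bilinear map to first order, and one gives compactness. A feasible point can be approached from the strict interior as soon as one block permits it. Instability therefore expresses a conjunction of arbitrarily many conditions. We do not claim that eight is the least possible number of constraints.

## APPENDIX

We use standard facts about semialgebraic sets:[3] they have finitely many components and finite partitions into smooth manifolds, and the critical values of a smooth semialgebraic map lie in a proper algebraic subset. We also use the following results.

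**(F1)** Deciding sentences of the form
$$\forall x\in[-1,1]^p\ \ \exists y\in[-1,1]^q:\quad f(x,y)=0,\tag{1}$$
with $f$ an integer polynomial of bounded degree, is $\forall\exists\mathbb R$-complete (reference 16, Corollary 2.12 of the arXiv version).

**(F2)** Suppose a formula has two quantifier blocks, and its number of variables, degrees, and coefficient bit lengths are at most $L$. Then it is equivalent to a quantifier-free formula whose integer polynomials have degrees and bit lengths at most $2^{L^{O(1)}}$ (reference 3, Chapter 14).

**(F3)** Solvability of a system of strict quadratic inequalities is $\exists\mathbb R$-hard. This follows from the theorem of Mnëv and Shor on realizing simple order types; see reference 14.

**(F4)** Solvability of $k$ real quadratic equations in $n$ variables can be decided with $n^{O(k)}$ arithmetic operations and comparisons on the coefficients.[11]

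**(F5)** A problem belongs to $\exists\mathbb R$ if its positive instances have real certificates that can be verified in polynomial time on a real RAM.[7]

We first record a way of choosing generic constants. The device is that of KOIRAN;[13] see also reference 4. Call $G\subset E^k$ *large* if
$$\exists\delta_1>0\ \forall t_1\in(0,\delta_1)\ \cdots\ \exists\delta_k>0\ \forall t_k\in(0,\delta_k):\quad t\in G.$$
Neighborhoods of zero are large, as are finite intersections of large sets.

The *dominant term* of a nonzero polynomial is found by minimizing the exponent of $t_k$, then that of $t_{k-1}$, and so on. By induction on $k$, the polynomial has the sign of its dominant coefficient on a large set. In particular, the complement of a proper algebraic subset is large.

**LEMMA 2.** *Given $k\le L$, one can construct, in time polynomial in $L$, a sequence of squarings starting from $1/2$ that computes the coordinates of a point $t^*\in E^k$ with the following property. The point $t^*$ belongs to every large set defined by a formula as in (F2).*

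*Proof.* Let $D$ be the bound in (F2), and let $K$ be the least power of two exceeding $(k+1)D$. Put $t_i^*=2^{-K^i}$. These numbers are obtained by $k\log_2K$ squarings.

Consider a nonzero integer polynomial with degree and bit length at most $D$. A monomial $t^\nu$ has the value $2^{-\sum\nu_iK^i}$ at $t^*$, and all $\nu_i<K$. Hence the dominant monomial exceeds every other by a factor of at least $2^K>(D+1)^k2^D$. The polynomial therefore has the sign of its dominant coefficient at $t^*$.

Now let $G$ be a large set as in the statement. The polynomials in its quantifier-free description have the same signs at $t^*$ as they have throughout some large set. That set meets $G$, so $t^*\in G$. ∎

***Proof of Lemma 1.*** By (F1) we may assume that $\Phi$ is (1). Let $U$ be the set of $x\in(-1,1)^p$ for which $f(x,\cdot)$ has no zero in $[-1,1]^q$. The points of the closed cube that admit a zero form a closed set. Hence $U$ is open, and $\Phi$ is false exactly when $U\ne\emptyset$.

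*Step 1: a system of optimality conditions.* For $Y=(y,y',u,u')\in E^{2q+2}$ put
$$F(x,Y)=\Big[f(x,y)\prod_{i=1}^p(1-ux_i)\Big]^2+\sum_{j=1}^q(y_j^2+y_j'^2-1)^2+(u^2+u'^2-1)^2,$$
and let $\varphi(x)=\min_YF(x,Y)$. For $x$ in a bounded set, the minimizers lie in a fixed compact set. Thus $\varphi$ is continuous. It is positive on $U$ and zero elsewhere.

For $c\in E^p$, consider the following equations in $\zeta=(x,Y_0,\dots,Y_p,\mu_0,\dots,\mu_p)$:
$$\begin{gathered}\nabla_YF(x,Y_i)=0,\qquad F(x,Y_i)=F(x,Y_0)\qquad(0\le i\le p),\\ \sum_i\mu_i^2=1,\qquad c+\sum_i\mu_i^2\,\nabla_xF(x,Y_i)=0.\end{gathered}\tag{2}$$

Suppose $U\ne\emptyset$ and $c$ is small. Then the maximum of $\varphi(x)+c\cdot x$ over the cube is attained at some $x^*\in U$. By Danskin's theorem,[5] the derivative of $\varphi$ at $x^*$ in a direction $\xi$ is the minimum of $\nabla_xF(x^*,Y)\cdot\xi$ over the minimizers $Y$. By separation, $-c$ lies in the convex hull of these gradients. Carathéodory's theorem now gives a solution of (2) with
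$$x=x^*,\qquad F(x,Y_0)=\varphi(x^*).\tag{3}$$

*Step 2: finiteness.* Put $V=F(x,Y_0)$. We claim that, for $c$ outside a proper algebraic set, $(x,V)$ takes only finitely many values on the solutions of (2). (Compare the dimension bound for subdifferentials in reference 6.)

Partition the set of all solutions $(c,\zeta)$ into finitely many smooth semialgebraic manifolds. On each of them, the first line of (2) gives $dV=\nabla_xF(x,Y_i)\cdot dx$ for every $i$. Averaging with the weights $\mu_i^2$ gives $dV=-c\cdot dx$, and therefore
$$\sum_j dc_j\wedge dx_j=0.$$

Let $c$ be a regular value of the projection $(c,\zeta)\mapsto c$ on each manifold, and let $\xi$ be tangent to a fiber over $c$. For every vector $\eta$ tangent to the manifold at the same point, the last identity gives $dx(\xi)\cdot dc(\eta)=0$. Since $dc$ is onto, $dx(\xi)=0$, and so $dV(\xi)=0$. Thus $(x,V)$ is constant on each of the finitely many components of these fibers. This proves the claim.

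*Step 3: isolation.* Let $P_c(\zeta)$ be the sum of the squared residuals of (2). Suppose $U\neq\emptyset$, and take $c$ small and regular as above. Such $c$ form a large set.

The zeros of $P_c$ that satisfy (3) form a nonempty compact set. By Step 2, this set is relatively open in the zero set of $P_c$. It therefore has a compact neighborhood $N$ such that $x\in U$ throughout $N$ and $P_c>0$ on $\partial N$.

For small $c'$, the function $P_c(\zeta)-c'\cdot\zeta$ attains its minimum over $N$ at an interior point, where
$$\nabla P_c(\zeta)=c'.\tag{4}$$
If $c'$ is also a regular value of $\nabla P_c$, this solution of (4) is isolated. Consequently
$$G=\{(c,c'):\ \text{(4) has an isolated solution with }\varphi(x)>0\}$$
is large whenever $\Phi$ is false.

The set $G$ is defined by an $\exists\forall$ formula: there exist a solution $\zeta$ and a positive radius such that no other solution lies within that radius, and $F(x,Y)\ne0$ for all $Y$. The number of variables, the degrees, and the bit lengths are polynomially bounded. Fix $(c,c')$ to be the point supplied by Lemma 2. Its construction does not depend on the truth of $\Phi$.

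Both sides of (4), including these constants, are computed by a straight-line program of polynomial length. Introduce a variable for each operation. This gives a system of equations of degree at most two whose solution set is homeomorphic to that of (4).

Homogenize these equations to degree two with a variable $a_0$, and call the result $H(a)=0$. Number the coordinates so that $x_i=a_i/a_0$. If $\Phi$ is false, then $H$ has an isolated zero on the unit sphere with $a_0\ne0$ and $x\in U$.

*Step 4: the bilinear map.* Consider the following conditions on $x'\in[-1,1]^p$, $y\in[-1,1]^q$, and $u\in[-1,1]$:
$$f(x',y)=0,\qquad(1-u)\prod_i(1-x_i'^2)=0,\qquad x'=ux.\tag{5}$$
If $\Phi$ is true, they can be met for every $x\in E^p$ by taking $u=1/\max(1,|x|_\infty)$. If $x\in U$, they force $u=1$ and $x'=x$, and so cannot be met.

Using slack variables and variables for products, express the bounds and the first two equations of (5) by equations of degree at most two. This can be done so that all variables lie in $[-1,1]$ at every solution. Suppose there are $r$ variables. Add one more, together with the equation stating that the sum of the squares of all $r+1$ variables is $r$.

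Homogenize to degree two with a variable $\omega_0$, obtaining quadratic forms in a vector $\omega$. The last equation ensures that every nonzero common zero has $\omega_0\ne0$. Write the forms as $\ell_j(\omega\omega^T)$, with $\ell_j$ linear. Let the components of $A(a,Z)$ be
$$a_0\ell_j(Z),\qquad a_0(Z_{jk}-Z_{kj}),\qquad a_0Z_{0,x_i'}-a_iZ_{0,u},$$
where rows and columns are indexed by the coordinates of $\omega$.

A symmetric matrix of rank one has the form $\pm\omega\omega^T$. Hence a vector $a$ with $a_0\ne0$ is covered exactly when (5) is solvable for $x_i=a_i/a_0$. Together with Step 3, this proves (b). It also proves (a) for $a_0\neq0$. Finally, the set of covered vectors is closed, because the rank-one matrices of norm one form a compact set. Thus (a) holds for all $a$. ∎

***Proof of Theorem 1.*** Take $H$ and $A$ from Lemma 1, with $Z$ of size $d\times d$, $d\ge2$. Scale $H$ so that $|H(a)|\le|a|^2/2$. For $w=(Z,y,z)$, with $y,z\in E^d$, define
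$$W(a,w)=|A(a,Z)|^2+|Z-yz^T|^2+(|y|^2-|z|^2)^2.$$
The last term is the balancing term familiar from low-rank factorization.[9] Under the dilation $w_t=(t^{1/2}Z,t^{1/4}y,t^{1/4}z)$ we have $W(a,w_t)=tW(a,w)$.

Write $\alpha=|a|^2$ and $\tau=|Z|^2$, and put
$$\begin{aligned}g(a,w)&=|H(a)|^2+W(a,w)+(\alpha+\tau-1)^2+\alpha^2+2\alpha\tau\\&=|H(a)|^2+W(a,w)+2(\alpha+\tau-\tfrac12)^2+\tfrac12-\tau^2.\end{aligned}\tag{6}$$
Since $\alpha\tau=\sum(a_iZ_{jk})^2$, the first line is a sum of squares of rational polynomials of degree at most two. It vanishes when $a=0$, $y=z$ is a coordinate unit vector, and $Z=yz^T$. The quartic part of $g$ is at least
$$(\alpha+\tau)^2+|y|^2|z|^2+(|y|^2-|z|^2)^2,$$
so it is positive definite.

(a) Suppose $\Phi$ is true, and let $(a,w)$ be a local minimizer.

*Case 1: $\alpha>0$ and $\tau>0$.* Write $a=\alpha^{1/2}\hat a$ and $w=\hat w_\tau$, with $|\hat a|=|\hat Z|=1$. Vary $\alpha$ and $\tau$, keeping $\hat a$, $\hat w$, and $\alpha+\tau$ fixed. By (6), $g$ is then a quadratic function of $\tau$ with leading coefficient
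$$|H(\hat a)|^2-|A(\hat a,\hat Z)|^2-1<0.$$
It has no interior local minimum, so this case does not occur.

*Case 2: $\tau=0$.* The terms involving $y$ and $z$ now form a positive definite quartic form. Hence $y=z=0$. Also $a\ne0$, because $g(a,0)=1-2\alpha+O(\alpha^2)$ near the origin.

Since $a$ is covered, there are unit vectors $\hat y,\hat z$ with $A(a,\hat y\hat z^T)=0$. Use the path of Case 1 with $\hat w=(\hat y\hat z^T,\hat y,\hat z)$, starting from $\tau=0$. Along it $W=0$, and $g$ equals $\alpha^2|H(\hat a)|^2-\tau^2$ plus a constant. This strictly decreases as $\tau$ increases and $\alpha$ decreases. So this case does not occur either.

*Case 3: $\alpha=0$ and $\tau>0$.* Then $w$ is a local minimizer of
$$|Z-yz^T|^2+(|y|^2-|z|^2)^2+(\tau-1)^2.$$
If $y=z=0$, a small multiple of a leading pair of singular vectors of $Z$ lowers the value. If exactly one of $y,z$ vanishes, shrinking the other lowers it. Thus both are nonzero.

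The variation $(\lambda y,z/\lambda)$ forces $|y|=|z|$. Varying $Z$ on its sphere forces $Z=\kappa yz^T$ with $\kappa>0$. Scaling $y$ and $z$ together then forces $\kappa=1$. The first two terms now vanish, and the dilation forces $\tau=1$. Hence $g=0$.

It follows that the closure property holds for every $b>0$. At $b=0$, lower semicontinuity holds because $S_0\subset S_b$ for all $b\in B$. Upper semicontinuity holds throughout $B$ because all sublevel sets are compact.

(b) Suppose $\Phi$ is false. Let $a^*$ be the point given by Lemma 1(b), scaled so that $|a^*|^2=1/2$. Since $a^*$ is not covered, $W(a^*,w)>0$ for $w\ne0$. By compactness and the dilation, there is $\kappa>0$ such that
$$W(a,w)\ge\kappa\,(\tau+|y|^4+|z|^4)$$
for all $w$ and all $a$ near $a^*$.

The second line of (6) now gives $g>1/2$ near $(a^*,0)$ whenever $w\ne0$. For $w=0$ it gives
$$g-\tfrac12=|H(a)|^2+2(\alpha-\tfrac12)^2,$$
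which has an isolated zero at $a^*$. Thus $(a^*,0)$ is a strict local minimizer with value $1/2$. ∎

***Proof of Corollary 1.1.*** Property (iii) holds exactly when no point of $T_{\bar b}$ is a local extremum of $g$. Necessity follows by letting $e$ approach $\bar b$ from either side. Sufficiency follows from the intermediate value theorem and the compactness of $T_{\bar b}$. With this reformulation, each of the four properties is expressed directly by a $\forall\exists$ sentence.

For hardness, take (6) with $\bar b=1/2$. If $\Phi$ is false, all four properties fail by Theorem 1(b).

If $\Phi$ is true, (i) and (ii) hold by Theorem 1(a). The Laplacian of $g$ in $(y,z)$ is $(2d+8)(|y|^2+|z|^2)$. Thus $g$ is a nonconstant subharmonic polynomial in these variables, and it has no local maximizer. This gives (iii). In dimension at least two, an isolated point of a level set is a local extremum, because punctured balls are connected. This gives (iv). ∎

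***Proof of Corollary 1.2.*** Membership in $\exists\forall\mathbb R$ is immediate. For hardness, use
$$\tilde g(a,w)=|H(a)|^2+(|a|^2-1)^2+W(a,w)-|Z|^4.$$
If $Z\neq0$, then $t\mapsto\tilde g(a,w_t)$ is strictly concave. A local minimizer must therefore have $Z=0$, and then $y=z=0$ as in Case 2 above.

If $\Phi$ is true, then for every $a$ there is $\hat w$ with $|\hat Z|=1$ and $W(a,\hat w)=0$. Thus $\tilde g(a,\hat w_t)=\tilde g(a,0)-t^2$, and there is no local minimizer. If $\Phi$ is false, the estimate in the proof of Theorem 1(b) gives a strict local minimizer $(a,0)$, where $a$ is the unit vector of Lemma 1(b). ∎

***Proof of Theorem 2.*** Let $g=\sum q_j^2$ be given by (6). Write $x\in E^n$ for all its variables, and put $h=g-1/2$. It suffices to construct systems that have the closure property exactly when $h(x)\le0$ has it.

In (a), (b), and (c) we add variables so that the feasible fiber over $x$ has these properties:

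- It is empty if $h(x)>0$.
- It is a single point, not strictly feasible, if $h(x)=0$.
- It is the closure of its strictly feasible points if $h(x)<0$.

There will also be a continuous feasible section over $\{h\le0\}$. A feasible point over $x$ is then a limit of strictly feasible points exactly when $x\in\operatorname{cl}\{h<0\}$, which is the required equivalence.

(a) Choose $M>0$ so that all $M|x|^2\pm q_j(x)$ are convex. With new variables $t,u$, and with $\delta=|x|^2-t$, impose
$$-\delta\le0,\qquad\pm q_j(x)+M\delta-u_j\le0,\qquad|u|^2\le\tfrac12.$$
The first function is concave and the others are convex. The section is $\delta=0$, $u_j=|q_j(x)|$. If $h(x)<0$, the fiber is defined by a strictly feasible convex system. Relaxing the right-hand sides leaves $u$, $\delta$, and all $q_j(x)$ bounded. It therefore leaves $x$ and $t$ bounded.

(b) Write the quartic part of $h$ as $M|x|^4-\sum\gamma_jr_j(x)^2$, with positive rationals $M,\gamma_j$ and quadratic forms $r_j$. To do so, apply
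$$\pm2m_1m_2=m_1^2+m_2^2-(m_1\mp m_2)^2$$
to products of quadratic monomials, and then use $|x|^4=\sum_{i,j}(x_ix_j)^2$. Impose
$$|x|^2-t\le0,\qquad h(x)+M(t^2-|x|^4)+\sum_j\gamma_j(u_j-r_j(x))^2\le0.$$
The quartic terms cancel in the second constraint. The section is $t=|x|^2$, $u_j=r_j(x)$. If $h(x)<0$, the fiber is again defined by a strictly feasible convex system. Relaxing both right-hand sides to $1$ gives $h(x)\le2M|x|^2+1$. This bounds $x$, and hence $t$ and $u$.

(c) Impose
$$g_1=h(x)+s(1+|x|^2)^2+s^5\le0,\qquad g_2=-s\le0.$$
The nonempty fibers are intervals starting at $s=0$, and $s=0$ is the section. We have $\partial g_1/\partial s=(1+|x|^2)^2+5s^4$. Young's inequality gives a constant $C$, of polynomial bit length, such that $|\partial g_1/\partial x_i|\le C\,\partial g_1/\partial s$ everywhere.

Make the invertible substitution
$$x_i=\xi_i-\xi_0,\qquad s=(nC+1)(\xi_0+\dots+\xi_n).$$
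Then $g_1$ is increasing and $g_2$ is decreasing in $\xi$. Relaxing both right-hand sides to $\beta$ gives $h(x)\le\beta(1+|x|^2)^2+\beta^5+\beta$. For small $\beta>0$ this bounds $x$, and hence $s$.

(d) Impose $x_0^4h(x/x_0)\le0$ and $x_0^2+|x|^2\le1$. Since the quartic part of $h$ is positive definite, every nonzero feasible point has $x_0\ne0$. Such a point is a limit of strictly feasible points exactly when $x/x_0\in\operatorname{cl}\{h<0\}$. The origin is always such a limit. The second constraint gives compactness.

For the last assertion, the first line of (6) shows that $g\le1/2$ implies
$$\alpha+\tau<2,\qquad |y||z|<3,\qquad \big||y|^2-|z|^2\big|<1.$$
Hence $\{h\le0\}\subset(-2,2)^n$. The substitution $x_i=2\sin\theta_i$ covers this set and is a local diffeomorphism at every feasible point. It therefore preserves both the closure property and its failure. Membership in $\forall\exists\mathbb R$ follows by treating $(\cos\theta_i,\sin\theta_i)$ as a point of the unit circle. ∎

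***Proof of Theorem 3.*** *Upper bound.* A certificate of failure consists of $x\in S_{\bar b}$ and $\epsilon>0$ such that the system
$$g(x')<\bar b,\qquad|x'-x|^2<\epsilon$$
has no solution $x'$. Each strict inequality $q<0$ can be replaced by the equations $q+u^2=0$ and $uv=1$ in new variables. By (F4), the certificate can be checked in polynomially many real operations when $m$ is fixed. By (F5), failure of the closure property belongs to $\exists\mathbb R$.

*A hard auxiliary problem.* For $s\in E^3$ put $Q(s)=s\cdot Js$, where $J=\operatorname{diag}(1,1,-1)$. Let $G_1(a),\dots,G_k(a)$ be matrices with three rows and one or two columns, whose entries are rational linear forms in $a$. We claim that it is $\exists\mathbb R$-hard to decide whether some $a$ satisfies
$$Q(G_j(a)\xi)>0\quad\text{for all }j\text{ and all }\xi\ne0.\tag{7}$$

Start from (F3), writing each inequality as $\sum_i\gamma_i\ell_i(x)^2>0$ with $\ell_i$ affine. Introduce variables subject to $z_i^-<\ell_i(x)^2<z_i^+$. In the original inequalities, replace $\ell_i^2$ by $z_i^-$ when its coefficient is positive and by $z_i^+$ otherwise. This preserves solvability.

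Homogenize to degree two with a variable $a_0$. The inequalities $\ell_i^2<z_i^+a_0$ exclude $a_0=0$, so solvability is again preserved. A product of two linear forms is a difference of two squares. Each inequality can therefore be written as
$$\alpha^2+\beta^2>\gamma^2\qquad\text{or}\qquad\alpha^2+\beta^2<\gamma^2,$$
with rational linear forms $\alpha,\beta,\gamma$. For the first type, take the single column $(\alpha,\beta,\gamma)^T$. For the second, take the columns $(\gamma,0,\alpha)^T$ and $(0,\gamma,\beta)^T$, so that $Q(G\xi)=\gamma^2|\xi|^2-(\alpha\xi_1+\beta\xi_2)^2$. This proves the claim.

*The eight constraints.* The variables are $a$, $y=(y_1,\dots,y_k)$, $v\in E^2$, and $s\in E^3$. The block $y_j$ has one coordinate for each column of $G_j$. Put
$$L(a,y)=\sum_jG_j(a)y_j,\qquad M(y)=\sum_j|y_j|^2u_ju_j^T,\qquad u_j=\frac{(1-j^2,\,2j)^T}{1+j^2}.$$
The $u_j$ are pairwise nonparallel unit vectors. Scale the $G_j$ so that $|L(a,y)|\le|a||y|$.

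Let $c_1,\dots,c_4$ be the vectors in $\{\pm1\}^3$ whose coordinates have product $1$. They sum to zero. The set $\Delta=\{p:c_i\cdot p\le1\text{ for all }i\}$ is a tetrahedron, and $1/\sqrt3\le|p|\le\sqrt3$ on its boundary.

For a symmetric matrix $X=\begin{pmatrix}t+\xi&\eta\\ \eta&t-\xi\end{pmatrix}$, define
$$\lambda_1(X)=t+6\xi,\qquad\lambda_2(X)=t+6\eta,\qquad\lambda_3(X)=t-6\xi-6\eta.$$
Then $\lambda_i(\mathrm{Id})=1$ and $\lambda_i(M(y))\le5|y|^2$. If all $\lambda_i(X)\ge0$, then $t\ge0$ and $(\xi^2+\eta^2)^{1/2}\le\sqrt5\,t/6$. In that case both eigenvalues of $X$ are at least $t/2$.

The system is
$$c_i\cdot(s-L(a,y))\le|y|^2\qquad(i=1,\dots,4),\tag{8}$$
$$\lambda_i\big(vv^T-M(y)-Q(s)\,\mathrm{Id}\big)\ge0\qquad(i=1,2,3),\tag{9}$$
$$|a|^2+|y|^2/200^2\le1.\tag{10}$$
Write $S$ and $I$ for its feasible and strictly feasible sets.

Let $X$ be the matrix in (9), and let $\theta$ be a unit vector orthogonal to $v$. At a feasible point, $\theta^TX\theta\ge\operatorname{tr}X/4\ge0$. It follows that
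$$\sum_j|y_j|^2(u_j\cdot\theta)^2+Q(s)\le0,\qquad|v|^2\le|y|^2-2Q(s).\tag{11}$$
If $y=0$, then (8) gives $s=0$ and (11) gives $v=0$. Summing (8) shows that every point of $I$ has $y\ne0$.

Relaxing all eight constraints by $1$ leaves a compact set. Indeed, (10) bounds $(a,y)$, then (8) bounds $s$, and then (11), with $Q(s)-1$ in place of $Q(s)$, bounds $v$.

*Every feasible point with $y\ne0$ belongs to $\operatorname{cl}I$.* It suffices to make (8), together with either (9) or (10), strict by an arbitrarily small feasible move. For if (8) and (10) are strict, a small change of $s$ lowers $Q(s)$ and makes (9) strict, since $Q$ has no local minimum. If (8) and (9) are strict, shrinking $(a,y)$ slightly makes (10) strict.

Suppose first that $0<|y|\le100$. Multiply $(y,v,s)$ by $1+\epsilon$ and $a$ by $1-\epsilon|y|/4$. This preserves (9). The left side of (8) becomes at most
$$(1+\epsilon)(1+\sqrt3\,\epsilon/4)\,|y|^2<(1+\epsilon)^2|y|^2,$$
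so (8) becomes strict. If (10) was strict, it remains so for small $\epsilon$. If it was tight, then $|a|^2\ge3/4$, and the derivative of its left side at $\epsilon=0$ is
$$-\tfrac12|y||a|^2+2|y|^2/200^2<0.$$
Thus (10) becomes strict.

Suppose next that $|y|>100$, and keep $(a,y)$ fixed. There are three possibilities.

(i) If $Q(s)<-5|y|^2$, then $v=0$ would satisfy (9) strictly. Replacing $v$ by $(1-\epsilon)v$ therefore makes (9) strict. A further small move of $s$ toward $L(a,y)$ makes (8) strict.

(ii) If (8) is already strict, we lower $Q(s)$ slightly to make (9) strict.

(iii) Otherwise $Q(s)\ge-5|y|^2$, and $p=(s-L(a,y))/|y|^2$ lies on $\partial\Delta$. Put $\sigma=s/|y|^2$. Then $|\sigma-p|\le1/|y|$, so $1/2\le|\sigma|\le2$. Move $s$ in the direction $e=-p-J\sigma/4$. For each active constraint in (8), $c_i\cdot e\le-1+\sqrt3/2<0$. Moreover,
$$J\sigma\cdot e=-Q(\sigma)+J\sigma\cdot(\sigma-p)-\frac{|\sigma|^2}{4}\le\frac5{|y|^2}+\frac2{|y|}-\frac1{16}<0.$$
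Hence $Q(s)$ decreases, and both (8) and (9) become strict.

This proves the assertion. The point with $a=0$, $s=0$, $v=u_1$, and $y$ a unit vector in the first block is feasible. Therefore $I\ne\emptyset$, and the system is admissible.

*If (7) has no solution, the closure property holds.* Only the points $(a,0,0,0)$ with $|a|\le1$ remain to be considered, and by closedness we may assume $|a|<1$. Choose $j$ and a unit vector $\xi$ with $Q(G_j(a)\xi)\le0$. Set
$$y_j=\epsilon\xi,\qquad v=\epsilon u_j,\qquad s=\epsilon G_j(a)\xi,$$
and let the other blocks of $y$ vanish. For small $\epsilon>0$ this point is feasible and has $y\ne0$, so it lies in $\operatorname{cl}I$. Letting $\epsilon\to0$ gives $(a,0,0,0)\in\operatorname{cl}I$.

*If (7) has a solution $a^*$, the closure property fails.* Consider the compact set of pairs $(\theta,y)$ of unit vectors. The nonnegative function $\sum_j|y_j|^2(u_j\cdot\theta)^2$ vanishes only where $y$ is supported in one block, and there $Q(L(a^*,y))>0$. By compactness, for small $\delta>0$ the vector $a=\delta a^*$ satisfies $|a|<1$ and
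$$\sum_j|y_j|^2(u_j\cdot\theta)^2+Q(L(a,y))>0\quad\text{for all unit }\theta,y.\tag{12}$$

The point $(a,0,0,0)$ is feasible. Suppose it were a limit of points $(a',y,v,s)\in I$. These have $y\ne0$, and (8) gives $s=L(a',y)+O(|y|^2)$. Divide the first inequality of (11) by $|y|^2$, and pass to a subsequence on which $\theta$ and $y/|y|$ converge. The limit contradicts (12). Hence $\operatorname{cl}I\ne S$.

Thus the system is stable exactly when (7) has no solution. This proves $\forall\mathbb R$-hardness for $m=8$. For larger $m$, repeat a constraint. ∎
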